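\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Assumption}{Assumption}
\newtheorem{Problem}{Problem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bo}{\mathbf{0}}

\title{A Short Proof of Certainty Equivalence for Teams of
Mean-Field Coupled Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team of $n$ identical controlled Markov chains is considered, in which the
transitions and costs depend on the empirical distribution of the states.
A theorem of Arabneydi and Aghdam states that a fully decentralized strategy,
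computed from a deterministic model, performs within
$\mathcal{O}(1/\sqrt{n})$ of the best mean-field sharing strategy. This paper
gives a short, self-contained proof under the same assumptions. The realized
cost of every strategy is written as one fixed function of its decisions and
of an additive noise. This function is Lipschitz in the noise, and the noise
has mean square at most $T/n$ over a horizon $T$. The theorem follows by
setting the noise to zero. The same argument covers the quantized version of
the strategy.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
In a mean-field team, identical agents minimize a common cost and interact
through the empirical distribution of their states, called the mean-field.
When the mean-field is shared among the agents, an optimal homogeneous
strategy is given by a dynamic program~\cite{AM14}. Sharing requires
communication, so one would like to know how much is lost without it.
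According to~\cite[Theorem~1]{AA17}, the loss is $\mathcal{O}(1/\sqrt{n})$
whenever the model is Lipschitz in the mean-field; see~\cite{AA20} for
extensions. The difficulty is that an optimal sharing strategy may be
discontinuous in the mean-field, so the resulting trajectory need not stay
near any one deterministic path.

In~\cite{AA17}, the theorem is derived from six lemmas and the dynamic
program of~\cite{AM14}. A backward induction compares the finite-population
and deterministic value functions, and a separate forward recursion bounds
the expected deviation of the mean-field under the proposed strategy.
In~\cite{GG09}, the rate $1/\sqrt{n}$ is obtained for a closely related
centralized model from a central limit theorem and a backward induction.
In~\cite{MP23}, rates for discounted problems are obtained by comparing
Bellman operators. In~\cite{MAU22}, local policies are shown to be
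near-optimal among policies that are Lipschitz in the mean-field.

The closest argument to the present one is that of Gast, Gaujal and
Le~Boudec~\cite[Section~3.2]{GGL12}, for systems whose limit is a
differential equation. They evaluate the deterministic cost at the random
actions that a policy actually takes. That idea is borrowed here; it also
underlies the shadow flows of~\cite{Mu26}. A second borrowed idea is to
regard a system with additive noise as a Lipschitz function of its noise,
as in the pathwise treatment of McKean--Vlasov equations
in~\cite{Ta84,CDFM20}.

In this paper, the two ideas are combined by applying the second one
directly to the total cost. Although the noise of an individual agent is not
additive, the noise of the mean-field can always be written additively. This
reduces the theorem to one variance computation and the closure properties of
Lipschitz functions. In contrast to~\cite{AA17,GG09,MP23}, no
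finite-population value function or Bellman equation appears. In contrast
to~\cite{AA17,GGL12}, no probabilistic estimate of the distance between
trajectories is needed, and the upper and lower bounds are two instances of
one inequality. The contribution is this proof; the theorem is that
of~\cite{AA17}. No result from the cited papers is used.

Section~\ref{sec:problem} describes the model, Section~\ref{sec:main}
contains the proof, and Section~\ref{sec:conclusions} concludes. The Appendix
holds two complements on which the proof does not depend.

\subsection{Notation}
Write $\mathbb{N}_k=\{1,\ldots,k\}$ and $x_{1:t}=(x_1,\ldots,x_t)$, and let
$\mathbf{1}(\cdot)$ be the indicator function. The Euclidean, $\ell_1$ and
maximum norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. For a
finite set $\X$, let $\mathcal{I}(\X)=[0,1]^{\X}$, and let
$\Delta(\X)\subset\mathcal{I}(\X)$ be the set of probability vectors.

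\section{Problem Formulation}\label{sec:problem}
Fix a horizon $T$ and finite sets $\X$ and $\mathcal{U}$. At time
$t\in\mathbb{N}_T$, agent $i\in\mathbb{N}_n$ has state $x^i_t\in\X$ and takes
action $u^i_t\in\mathcal{U}$. The joint state is
$\mathbf{x}_t=(x^1_t,\ldots,x^n_t)$. The mean-field and the dynamics are
\begin{align}
m_t(x)&=\frac1n\sum_{i=1}^n\mathbf{1}(x^i_t=x),\quad x\in\X,
\label{eq:m}\\
x^i_{t+1}&=f_t(x^i_t,u^i_t,w^i_t,m_t).\label{eq:dyn}
\end{align}
The initial states have a common law $z_1\in\Delta(\X)$. For each $t$, the
noises $w^1_t,\ldots,w^n_t$ have a common law on an arbitrary measurable
space $\mathcal{W}$. All initial states and noises are independent.

The measurable dynamics $f_t(x,u,w,z)$ and the individual costs
$\ell_t(x,u,z)\geq0$ are defined for $z\in\mathcal{I}(\X)$. Neither these
functions nor the above laws depend on $n$. The transition probabilities are
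\[
P_t(y|x,u,z):=\mathbb{P}\big(f_t(x,u,w^1_t,z)=y\big).
\]

A \emph{mean-field sharing} strategy $\mathbf{h}=\{h_t\}_{t=1}^T$ prescribes
$u^i_t=h_t(x^i_t,m_t)$, where the functions $h_t$ are arbitrary and may
depend on $n$. It is \emph{fully decentralized} if every $h_t$ ignores its
second argument. Its performance is
\[
J(\mathbf{h})=\E^{\mathbf{h}}\Big[\sum_{t=1}^T\frac1n\sum_{i=1}^n
\ell_t(x^i_t,u^i_t,m_t)\Big].
\]

\begin{Problem}
Let $J^\ast$ be the minimum of $J$ over all mean-field sharing strategies.
Construct a fully decentralized strategy $\mathbf{g}$ with
$|J(\mathbf{g})-J^\ast|\in\mathcal{O}(1/\sqrt{n})$.
\end{Problem}

\section{Main Results}\label{sec:main}
The only hypothesis is that of~\cite{AA17}, with its finitely many constants
replaced by their maximum.

\begin{Assumption}\label{as:lip}
For some $K>0$ and all $t,x,y,u$, the functions $P_t(y|x,u,\cdot)$ and
$\ell_t(x,u,\cdot)$ are $K$-Lipschitz on $\mathcal{I}(\X)$ in the norm
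$\|\cdot\|_\infty$.
\end{Assumption}

Let $\G$ be the finite set of local maps $\gamma:\X\to\mathcal{U}$. As
in~\cite{AA17}, put
\begin{align}
\hat f_t(z,\gamma)&:=\sum_{x\in\X}z(x)P_t(\cdot|x,\gamma(x),z),
\label{eq:fhat}\\
\hat c_t(z,\gamma)&:=\sum_{x\in\X}z(x)\ell_t(x,\gamma(x),z).
\label{eq:chat}
\end{align}
Given $\bg=\gamma_{1:T}\in\G^T$ and $\be=e_{1:T}\in(\mathbb{R}^{\X})^T$,
consider the trajectory
\begin{equation}\label{eq:s}
s_1=z_1+e_1,\qquad s_{t+1}=\hat f_t(s_t,\gamma_t)+e_{t+1},
\end{equation}
and its cost
\begin{equation}\label{eq:F}
F(\bg,\be):=\sum_{t=1}^T\hat c_t(s_t,\gamma_t).
\end{equation}
The function $F$ is defined whenever $s_1,\ldots,s_T$ remain in
$\mathcal{I}(\X)$. This includes $\be=\bo$, because $\hat f_t(\cdot,\gamma)$
maps $\Delta(\X)$ into itself. Note that $F$ involves neither $n$ nor a
strategy.

\begin{Lemma}\label{lem:lip}
Under Assumption~\ref{as:lip}, there is a constant $L$ such that, wherever
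$F(\bg,\be)$ is defined,
\[
|F(\bg,\be)-F(\bg,\bo)|\leq L\|\be\|.
\]
\end{Lemma}
\begin{proof}
Fix $\bg$. The domain of $F(\bg,\cdot)$ is bounded by~\eqref{eq:s}.
By~\eqref{eq:fhat}--\eqref{eq:F}, this function is built from constants, the
coordinates of $\be$, and the Lipschitz functions $P_t$ and $\ell_t$, using
finitely many sums, products and compositions. On a bounded set, each of
these operations preserves Lipschitz continuity. Take $L$ to be the largest
Lipschitz constant over the finitely many $\bg$.
\end{proof}

\begin{Lemma}\label{lem:noise}
Let $\mathbf{h}$ be any mean-field sharing strategy, and let
$\gamma_t:=h_t(\cdot,m_t)$ be the random local maps it selects. There is a
random vector $\be$ such that
\[
J(\mathbf{h})=\E^{\mathbf{h}}[F(\bg,\be)]
\quad\text{and}\quad
\E^{\mathbf{h}}\|\be\|^2\leq T/n.
\]
\end{Lemma}
\begin{proof}
Set $e_1:=m_1-z_1$ and $e_{t+1}:=m_{t+1}-\hat f_t(m_t,\gamma_t)$.
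Then~\eqref{eq:s} gives $s_t=m_t$. Since the average cost at time $t$ is
$\hat c_t(m_t,\gamma_t)$, the first claim follows.

Now condition on $\mathbf{x}_{1:t-1}$ (on nothing if $t=1$). The states
$x^1_t,\ldots,x^n_t$ are then independent. The law $p_i$ of $x^i_t$ is $z_1$
if $t=1$, and is
$P_{t-1}(\cdot|x^i_{t-1},\gamma_{t-1}(x^i_{t-1}),m_{t-1})$ otherwise. In both
cases $e_t=m_t-\frac1n\sum_i p_i$. Adding the variances of the independent
indicators in~\eqref{eq:m} yields
\[
\E^{\mathbf{h}}\big[\|e_t\|^2\,\big|\,\mathbf{x}_{1:t-1}\big]
=\frac1{n^2}\sum_{i=1}^n\sum_{y\in\X}p_i(y)\big(1-p_i(y)\big)\leq\frac1n.
\]
Take expectations and sum over $t$.
\end{proof}

The strategy of~\cite{AA17} is defined through the deterministic recursion
$\hat V_{T+1}:=0$ and, for $z\in\Delta(\X)$ and $t\in\mathbb{N}_T$,
\begin{equation}\label{eq:dp}
\hat V_t(z):=\min_{\gamma\in\G}
\Big(\hat c_t(z,\gamma)+\hat V_{t+1}\big(\hat f_t(z,\gamma)\big)\Big).
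\end{equation}

\begin{Theorem}[{cf.\ \cite[Theorem 1]{AA17}}]\label{thm:main}
Starting from $z_1$, let $\gamma^\ast_t$ be any minimizer in~\eqref{eq:dp} at
$z=z_t$, and let $z_{t+1}:=\hat f_t(z_t,\gamma^\ast_t)$. Under
Assumption~\ref{as:lip}, the fully decentralized strategy $\mathbf{g}$ given
by $u^i_t=\gamma^\ast_t(x^i_t)$ satisfies, for every $n$,
\[
0\leq J(\mathbf{g})-J^\ast\leq 2L\sqrt{T/n}.
\]
\end{Theorem}
\begin{proof}
Along any trajectory~\eqref{eq:s} with $\be=\bo$, \eqref{eq:dp} gives
$\hat c_t(s_t,\gamma_t)\geq\hat V_t(s_t)-\hat V_{t+1}(\hat f_t(s_t,\gamma_t))$,
with equality if $\bg=\bg^\ast$. Summing over $t$,
\begin{equation}\label{eq:opt}
F(\bg^\ast,\bo)=\hat V_1(z_1)\leq F(\bg,\bo)\quad\text{for all }\bg\in\G^T.
\end{equation}
Put $\delta:=L\sqrt{T/n}$. By Lemmas~\ref{lem:lip} and~\ref{lem:noise} and the
Cauchy--Schwarz inequality, every mean-field sharing strategy $\mathbf{h}$
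satisfies
\begin{equation}\label{eq:key}
\big|J(\mathbf{h})-\E^{\mathbf{h}}[F(\bg,\bo)]\big|
\leq L\,\E^{\mathbf{h}}\|\be\|\leq\delta.
\end{equation}
Therefore,
\[
J(\mathbf{g})-\delta
\overset{(a)}{\leq}F(\bg^\ast,\bo)
\overset{(b)}{\leq}\E^{\mathbf{h}}[F(\bg,\bo)]
\overset{(c)}{\leq}J(\mathbf{h})+\delta,
\]
where $(a)$ is~\eqref{eq:key} for $\mathbf{g}$, which always selects
$\bg^\ast$; $(b)$ is~\eqref{eq:opt} at each realization of $\bg$; and $(c)$
is~\eqref{eq:key} for $\mathbf{h}$. Minimizing over $\mathbf{h}$ gives the
upper bound. The lower bound holds because $\mathbf{g}$ is itself a
mean-field sharing strategy.
\end{proof}

\begin{Remark}
Discontinuity of $\mathbf{h}$ is harmless because~\eqref{eq:key} sets the
noise to zero while keeping the realized decisions fixed. In fact,
Lemma~\ref{lem:noise} only needs $\gamma_t$ to be a function of
$\mathbf{x}_{1:t}$. The same bound thus holds against a coordinator who picks
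the common local map after seeing the history of every agent.
\end{Remark}

\begin{Remark}
The main text of~\cite{AA17} takes $\mathcal{W}$ finite, and a footnote there
allows more general noise. Both cases are covered above. The general case
matters: for finite $\mathcal{W}$, the function $P_t(y|x,u,\cdot)$ takes
finitely many values on the connected set $\mathcal{I}(\X)$, so
Assumption~\ref{as:lip} forces it to be constant.
\end{Remark}

A rounding error is just another choice of $\be$, so quantized strategies
(see~\cite[Corollary~1]{AA17} for $k=n$, and also~\cite{AA20}) require no
further lemma. Let $Q$ round each coordinate of a vector to a nearest point
of $\{0,\frac1k,\ldots,1\}$, with ties broken by a fixed rule.

\begin{Corollary}
Construct $\tilde{\mathbf{g}}$ as in Theorem~\ref{thm:main}, with $z_1$,
$\hat f_t$ and $\Delta(\X)$ replaced by $Q(z_1)$, $Q\circ\hat f_t$ and
$\{0,\frac1k,\ldots,1\}^{\X}$. Under Assumption~\ref{as:lip},
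\[
0\leq J(\tilde{\mathbf{g}})-J^\ast\leq 2L\sqrt{T/n}+L(T|\X|)^{3/2}/k.
\]
In particular, any $k\geq\sqrt{n}$ retains the rate $1/\sqrt{n}$.
\end{Corollary}
\begin{proof}
The quantized trajectory under $\bg$ is~\eqref{eq:s} with $\be$ equal to the
vector $\mathbf{q}(\bg)$ of rounding errors. The map $\hat f_t$ preserves
non-negativity and the sum of the coordinates, and each rounding raises that
sum by at most $|\X|/(2k)$. Hence every number being rounded lies in
$[0,1+T|\X|/(2k)]$ and moves by at most $T|\X|/(2k)$. By Lemma~\ref{lem:lip},
\[
|F(\bg,\mathbf{q}(\bg))-F(\bg,\bo)|\leq\eta:=L(T|\X|)^{3/2}/(2k).
\]
As in~\eqref{eq:opt}, the sequence $\tilde{\bg}$ used by $\tilde{\mathbf{g}}$
minimizes $F(\bg,\mathbf{q}(\bg))$. Thus
$F(\tilde{\bg},\bo)\leq F(\bg,\bo)+2\eta$ for all $\bg$. Applying
\eqref{eq:key} to $\tilde{\mathbf{g}}$ and to an optimal $\mathbf{h}$ gives
$J^\ast\leq J(\tilde{\mathbf{g}})\leq J^\ast+2\delta+2\eta$.
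\end{proof}

\section{Conclusions}\label{sec:conclusions}
Under every mean-field sharing strategy, the mean-field follows the
deterministic model up to an additive noise of mean square at most $T/n$, and
the total cost is Lipschitz in that noise. These two facts suffice for the
certainty equivalence theorem of~\cite{AA17}, with an arbitrary noise space
and no regularity of the strategies. Treating rounding errors as noise gives
the quantized result as well.

\section*{Appendix}

\subsection{An explicit constant in Lemma~\ref{lem:lip}}
Let $a:=1+K|\X|$ and $b:=K+\max_{t,x,u,z}\ell_t(x,u,z)$. Take
$s\in\mathcal{I}(\X)$ and $s'\in\Delta(\X)$. In~\eqref{eq:fhat}
and~\eqref{eq:chat}, replace $s$ by $s'$ first in the weights and then inside
$P_t$ and $\ell_t$. This gives
\begin{align*}
\|\hat f_t(s,\gamma)-\hat f_t(s',\gamma)\|_1&\leq a\|s-s'\|_1,\\
|\hat c_t(s,\gamma)-\hat c_t(s',\gamma)|&\leq b\|s-s'\|_1.
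\end{align*}
Hence, at each time, the trajectories~\eqref{eq:s} for $\be$ and for $\bo$
differ in $\ell_1$ norm by at most
$a^{T-1}\|\be\|_1\leq a^{T-1}\sqrt{T|\X|}\,\|\be\|$. One may therefore take
$L=Tb\,a^{T-1}\sqrt{T|\X|}$, and Theorem~\ref{thm:main} reads
\[
J(\mathbf{g})-J^\ast\leq 2T^2b\,a^{T-1}\sqrt{|\X|/n}.
\]

\subsection{On Lemma 3 of~\cite{AA17}}
The proof of that lemma expresses $m_{t+1}$ through the product of $m_t$ and
the empirical distribution of the noises, and the formula is used again
in~\cite[Lemma~4]{AA17}. It fails for finite $n$, even in distribution. Let
$n=2$, $\X=\mathcal{W}=\{0,1\}$ and $f_1(x,u,w,z)=xw$, with uniform initial
states and noises. With positive probability, the states and the noises both
equal $(0,1)$. The formula then gives $m_2(1)=1/4$, whereas $m_2(1)$ is
always a multiple of $1/2$. The variance computation in
Lemma~\ref{lem:noise} above supplies the estimate for which the formula was
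introduced, so the present proof also closes this gap.

\end{document}
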